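# How Step Clamping Inflates Hebbian Weights in Tri-Hierarchical Drone Swarms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bychkov's tri-hierarchical swarm architecture protects its Hebbian level twice. Weight decay confines the weights to a ball of radius $W_0$, and a contract clamps every update. We ask whether the second safeguard can defeat the first. It can, and we determine by how much in a controller with $d$ synapses.

We prove three results. The *Sharp Inflation Theorem* shows that under per-synapse clamping the largest reachable squared norm is $\kappa B^2\ln d+O(\ln\ln d)$. Here $B$ measures the non-correlational terms of the rule, and the constant $\kappa=0.3678\ldots$ is the same for hard clipping, tanh and softsign. The *Phase Diagram Theorem* gives the order of the reachable radius when updates are projected onto an $\ell_p$ ball. For $B>0$ the radius is $W_0$ at $p=2$, of order $\sqrt{\ln d}$ at every other $p\ge3/2$, and of order $d^{3/2-p}$ for $p<3/2$. The *Slow Accumulation Theorem* shows that, under per-synapse clamping at constant gain, large excursions are slow and rare uniformly in $d$.

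A numerical example with the architecture's own parameters obeys the step contract at every tick and exceeds the published weight bound.

## 1. Introduction

### 1.1. Context and Motivation

In the architecture of [1], each agent adapts its weights by a Hebbian rule with decay, while slower levels handle coordination and meta-learning. The analysis uses the bound $\|w\|\le W_0+1$ of [1, Lemma 1]. This bound defines the region in which the embedding error is guaranteed, and it enters the argument that error does not accumulate.

Contract NP-C1 of [1] also limits each update to norm $\Delta_{\rm NP}$. It is enforced by clamping, but no clamping map is specified. The boundedness argument treats the clamp as an additional stabilizer.

### 1.2. The Problem of Clamp-Induced Inflation

A clamp slows forgetting as well as learning. Under a saturated per-synapse clamp, a weight of size $h$ needs time proportional to $h$ to decay. An input can therefore write a few large weights, then a larger group of smaller ones, and so on. It can finish before the first group is forgotten. Each group fits within the activation budget, but their union does not.

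Our question is: *how large can the weights become because their updates are clamped?*

### 1.3. Existing Results and Their Limitations

Three kinds of estimates are available.

(a) Without a clamp, each update is a convex combination, so $\|w\|\le W_0$.

(b) With a clamp, the same argument applied to each synapse gives only $\|w\|\le W_0\sqrt d$. Saturated control theory likewise gives finite gains in each fixed dimension [5].

(c) Under stationary input, a tight per-synapse clamp tracks a coordinate-wise median. By Markov's inequality, such a median of vectors of norm at most $W_0$ has norm at most $\sqrt2\,W_0$.

**Gap.** These estimates leave the worst case anywhere between order $1$ and order $\sqrt d$. We know of no earlier work that locates it.

### 1.4. Contributions

1. **Theorem 1 (Sharp Inflation)** finds the reachable radius under per-synapse clamps, including its leading constant.
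2. **Theorem 2 (Phase Diagram)** finds its order for every $\ell_p$ clamp, with a transition at $p=3/2$.
3. **Theorem 3 (Slow Accumulation)** gives a sharp growth law in time and a Gaussian bound on the frequency of excursions.

## 2. Related Work

### 2.1. Hebbian Plasticity and Contracts

Rules with correlational, presynaptic and postsynaptic terms are standard in plastic controllers [3]. The step contract of [1] is reused in [2]. Dittrich, van Diggelen and Floreano [4] test elementwise clipping of Hebbian updates experimentally. We study the worst case when such clipping is combined with decay.

### 2.2. Saturated Feedback

Liu, Chitour and Sontag [5] prove finite-gain results for neutrally stable systems with saturated inputs. Jacob, Schwenninger and Vorberg [6, Proposition 2] show that the pointwise saturated integrator on $L^2(0,1)$ is not input-to-state stable. This is the closest qualitative antecedent. Their proof uses tall initial profiles that decay slowly. We start from zero and determine how large a state bounded inputs can build.

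### 2.3. Medians and Coordinate-Wise Optimizers

Gravin and Jia [7] prove dimension-free approximation guarantees for the coordinate-wise median. Theorem 1 shows that the dimension-free behavior of a static median does not extend to a median-type tracker. Xie and Li [8] relate sign-like updates with *decoupled* decay to norm constraints. In our setting the decay is inside the clamp.

### 2.4. Proof Techniques

Logarithmic accumulation across scales is familiar from cup games [9]. Certifying a sharp constant by an explicit value function follows the method associated with Burkholder [10]. The tail bound in Theorem 3 is an application of the Fefferman–Stein inequality [11] and its standard duality argument. The other proofs are self-contained.

## 3. Formal Framework

### 3.1. Clamped Hebbian Dynamics

Fix one agent and write $\|\cdot\|$ for the Euclidean norm. At tick $n$, with activations $x,y\in\mathbb R^d$ and modulation $M_n$, the rule of [1] proposes the step

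$$g(n)=\eta_1\sigma(M_n)\big(\alpha\,x\odot y+\beta x+\gamma y+\delta w(n)\big)=a_n\big(u(n)-w(n)\big).$$

Here $\delta<0$ and $\odot$ is the elementwise product. The *gain* is $a_n=\eta_1|\delta|\sigma(M_n)$ and the *drive* is $u=(\alpha\,x\odot y+\beta x+\gamma y)/|\delta|$. Put

$$A=|\alpha|/|\delta|,\qquad B=(|\beta|+|\gamma|)/|\delta|,\qquad W_0=A+B.$$

With a clamp $\Pi$, the update is $w(n+1)=w(n)+\Pi(g(n))$.

### 3.2. Contract and Clamps

**Contract NP-C1.** $\|w(n+1)-w(n)\|\le\Delta_{\rm NP}$ for all $n$.

**Definition 1 ($\ell_p$ Clamp).** For $1\le p\le\infty$, $\Pi(g)$ is the Euclidean projection of $g$ onto $\{v:\|v\|_p\le\Delta\}$.

**Definition 2 (Local Clamp).** $\Pi(g)_j=\Delta\chi(g_j/\Delta)$, where $\chi$ is odd, concave on $[0,\infty)$, and satisfies

$$s/(1+s)\le\chi(s)\le\min\{s,1\}\qquad(s\ge0).$$

Hard clipping (the $\ell_\infty$ clamp), tanh and softsign are local clamps. Every clamp above enforces NP-C1 when

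$$0<\Delta\le\Delta_{\rm NP}/\sqrt d.\tag{1}$$

### 3.3. Assumptions

**Assumption A1 (Bounded Activations).** The activations are arbitrary subject to $\|x\|,\|y\|\le1$, and $W_0>0$.

**Assumption A2 (Bounded Gain).** $0\le a_n\le\bar a$, where $0<\bar a\le1/2$. The constant gain $\bar a$ is admissible.

**Assumption A3 (Initialization).** $w(0)=0$.

**Definition 3 (Reachable Radius).** $R$ is the supremum of $\|w(n)\|$ over all ticks and all admissible activations and gains.

Implied constants may depend on the rule, $\bar a$, $\Delta_{\rm NP}$ and $p$, but not on $d$ or $\Delta$.

### 3.4. Normalization

In all lemmas and proofs we rescale so that $W_0=1$. Since $\|x\odot y\|_1\le1$, there are nonnegative vectors $\mu(n),\nu(n)$ with

$$|u_j|\le\mu_j+\nu_j,\qquad\|\mu\|\le B,\qquad\|\nu\|_1\le A.\tag{2}$$

In particular $\|u\|\le1$. Changing the signs of $x$, $y$ and $w$ lets us assume $\alpha,\beta,\gamma\ge0$. Our lower bounds use $a_n=\bar a$ and $x=y=\xi\ge0$, which gives $u_j=A\xi_j^2+B\xi_j$.

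## 4. Main Results

### 4.1. Auxiliary Lemmas

Lemma 1 passes to continuous time without error. Lemmas 2–5 serve the upper bounds, and Lemma 6 serves the $\ell_p$ lower bounds. Differential inequalities hold almost everywhere.

An odd nondecreasing function $\varphi$ has *order $m$* if $\varphi(x)/x^m$ is nonincreasing for $x>0$. Order $m$ implies every larger order. For $1<p<\infty$ put $r=1/(p-1)$.

**Lemma 1 (Exact Interpolation).** Interpolate $w$ linearly between ticks and set $u(t)=u(\lfloor t\rfloor)$. Then $\dot w_j=\varphi_t(u_j-w_j)$, where $\varphi_t$ is odd, nondecreasing, 1-Lipschitz, piecewise continuous in $t$, and independent of $j$. It has order $1$ for local clamps and for $p\ge2$, and order $r$ for $1<p<2$. The magnitudes $z_j=|w_j|$ satisfy

$$z_j\le1,\qquad\dot z_j\le\varphi_t(|u_j|-z_j).\tag{3}$$

*Proof.* Fix a tick $n$ with gain $a>0$; if $a=0$, take $\varphi_t=0$. The step is $v_j=f(u_j-w_j)$ for a single odd, nondecreasing, $a$-Lipschitz function $f$. For $x\ge0$ it is given as follows, where $\lambda\ge0$ is the Lagrange multiplier of the projection at this tick:

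- for a local clamp, $f(x)=\Delta\chi(ax/\Delta)$;
- for $1<p<\infty$, $f(x)$ is the solution $v$ of $ax=v+\lambda v^{p-1}$;
- for $p=1$, $f(x)=(ax-\lambda)_+$.

For $0\le\tau\le1$, the map $J_\tau(x)=x-\tau f(x)$ is an increasing bijection with 2-Lipschitz inverse. Since $u_j-w_j(n+\tau)=J_\tau(u_j-w_j(n))$, we may take $\varphi_{n+\tau}=f\circ J_\tau^{-1}$.

For local clamps and for $p\ge2$, $f(x)/x$ is nonincreasing. Hence so is $f(x)/J_\tau(x)$, which gives order $1$. For $1<p<2$ and $v=f(x)$,

$$J_\tau(x)=(1/a-\tau)v+(\lambda/a)v^{1/r}.$$

Thus $J_\tau(x)/v^{1/r}$ is nondecreasing, which gives order $r$.

Each step moves $w_j$ toward $u_j$ without passing it, so $z_j\le1$. Oddness and monotonicity give the second part of (3). ∎

We will use *clocks*: solutions of $\dot S=-k_1\varphi_t(k_2S)$ with constants $k_1,k_2>0$ and a prescribed terminal value $S(T)>0$. By the Lipschitz property, a clock exists on $[0,T]$ and is positive and nonincreasing.

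**Lemma 2 (Pointwise Comparisons).** If $\varphi$ has order $m\ge1$, then for $z>0$ and $u\ge0$,

$$\varphi(u-z)\le\varphi(z/2)\big[(4u/z)^m-1\big].\tag{4}$$

If $\varphi$ has order $1$, then for $b>0$ and $x\in\mathbb R$,

$$\varphi(x)\le\varphi(b)\max\{\operatorname{sgn}x,\;x/b\}.\tag{5}$$

*Proof.* If $u\le z/2$, the left side of (4) is at most $-\varphi(z/2)$. Otherwise it is at most $\varphi(u)\le\varphi(z/2)(2u/z)^m$, and $(2u/z)^m\le(4u/z)^m-1$.

For $x>0$, order $1$ and monotonicity give $\varphi(b)\min\{1,x/b\}\le\varphi(x)\le\varphi(b)\max\{1,x/b\}$. Oddness then gives (5). ∎

**Lemma 3 (Counting Large Weights).** Let $m\ge1$. Suppose every $\varphi_t$ has order $m$ and $\|u(t)\|_m\le1$. Then for all $T$ and all $h>0$,

$$\#\{j:z_j(T)\ge h\}\le\tfrac2m(8/h)^m.\tag{6}$$

Consequently $\|w(T)\|^2$ is $O(1)$ if $m<2$, $O(\ln d)$ if $m=2$, and $O(d^{1-2/m})$ if $m>2$.

*Proof.* Take the clock $\dot S=-\frac12\varphi_t(S/2)$ with $S(T)=h/2$, and let

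$$N(t)=\sum_j\min\{1,(z_j/S-1)_+\}.$$

Then $N(0)=0$, and $N(T)$ bounds the count in (6). Only indices with $S<z_j<2S$ contribute to $\dot N$. For these, (3) and (4) give

$$S\frac{d}{dt}\frac{z_j}{S}\le\varphi_t(z_j/2)\Big[\Big(\frac{4|u_j|}{z_j}\Big)^m-1\Big]+\varphi_t(S/2)\le\varphi_t(S/2)\Big(\frac{4|u_j|}{S}\Big)^m.$$

The last step uses monotonicity and order $m$. Summing gives $\dot N\le2\cdot4^m|\dot S|/S^{m+1}$, and integration gives (6). The consequence follows from

$$\|w(T)\|^2\le\int_0^12h\min\{d,\tfrac2m(8/h)^m\}\,dh.\qquad∎$$

**Lemma 4 (Cubic Bound).** If every $\varphi_t$ has order $1$, then $\sum_jz_j^3\le7/3$ at all times.

*Proof.* For $u,z\in[0,1]$,

$$z^2\max\{\operatorname{sgn}(u-z),u-z\}\le\tfrac74u^2-\tfrac34z^3.$$

For $u>z$ this follows from $z^3\le z^2\le u^2$. For $u\le z$ it follows from $z^2u\le z^3/4+u^2$. By (3) and (5),

$$\tfrac13\tfrac{d}{dt}\textstyle\sum_jz_j^3\le\varphi_t(1)\big(\tfrac74-\tfrac34\sum_jz_j^3\big).$$

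The sum starts at zero, so it cannot exceed $7/3$. ∎

We now introduce the sharp constant. For $\zeta\ge0$ let

$$G(\zeta)=\int_0^\zeta\frac{(\zeta-y)^2}{1+y}\,dy=(1+\zeta)^2\ln(1+\zeta)-\zeta-\tfrac32\zeta^2.$$

Then $G'(\zeta)=2(1+\zeta)\ln(1+\zeta)-2\zeta$ and $G''(\zeta)=2\ln(1+\zeta)$. Since $G''$ is increasing, strictly concave and zero at the origin, $G'(\zeta)/\zeta$ increases and $G'(\zeta)/\zeta^2$ strictly decreases from $1$ to $0$.

**Definition 4 (Inflation Constant).** Let $\zeta_*$ be the unique positive solution of $2G'(\zeta)=\zeta^2$, that is, of

$$4(1+\zeta)\ln(1+\zeta)=\zeta^2+4\zeta.$$

Set $\kappa=2(\zeta_*-1)/\zeta_*^2$ and $c=2\kappa$.

Evaluating at $4$ and $5$ gives $4<\zeta_*<5$, so $1/2<c<3/4$. Numerically, $\zeta_*\approx4.1157$ and $\kappa\approx0.36788$.

Define a potential for $s>0$ and $z\ge0$ by

$$\Psi(s,z)=s^2\psi(z/s),\qquad\psi(\zeta)=\begin{cases}cG(\zeta),&\zeta\le\zeta_*,\\(\zeta-1)^2,&\zeta>\zeta_*.\end{cases}$$

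**Lemma 5 (Potential Inequality).** The function $\Psi$ is $C^1$. It satisfies $\Psi(s,z)\ge(z-s)_+^2$, and $\Psi(1,z)\le cz^3/3$ for $z\le1$.

Suppose every $\varphi_t$ has order $1$, and let $S$ be a clock with $\dot S=-\varphi_t(2S)$. For any $\mu_j,\nu_j\ge0$ with $|u_j|\le\mu_j+\nu_j$,

$$\frac{d}{dt}\Psi(S,z_j)\le\frac{|\dot S|}{S}\big(c\mu_j^2+2z_j\nu_j\big).\tag{7}$$

*Proof.*

**Step 1: Matching the branches.** Put $E=\zeta\psi'-2\psi$. Direct calculation gives $E=c\zeta^2-\psi'$ on the first branch, and $E=\psi'=2(\zeta-1)$ on the second.

At $\zeta_*$ the first branch has $\psi'=E=c\zeta_*^2/2=2(\zeta_*-1)$. Its value is therefore $(\zeta_*\psi'-E)/2=(\zeta_*-1)^2$. So $\psi$ is $C^1$.

**Step 2: Four inequalities.** For all $\zeta\ge0$,

$$0\le\psi'\le2\zeta,\qquad E\le\psi',\qquad E+\psi'\le c\zeta^2,\qquad E+\frac{\psi'^2}{16c}\le\frac\zeta2\psi'.\tag{8}$$

On $(0,\zeta_*]$ we have $\zeta^2/2\le G'\le\zeta\zeta_*/2<5\zeta/2$. This gives the first two inequalities, and the third is an equality. For the fourth, use the standard bound $G'(\zeta)\ge\zeta^2/(1+\zeta/3)$. It holds because both sides vanish to first order at $0$ and their second derivatives satisfy $2/(1+\zeta)\ge2/(1+\zeta/3)^3$. Hence

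$$\frac E{\psi'}+\frac{\psi'}{16c}=\frac{\zeta^2}{G'}-1+\frac{G'}{16}\le\frac\zeta3+\frac{5\zeta}{32}<\frac\zeta2.$$

On $[\zeta_*,\infty)$ the first two inequalities are immediate. The third holds because $4(\zeta-1)/\zeta^2$ decreases from $c$. The fourth holds because $E/\psi'=1\le\zeta/4$ and $\psi'/(16c)\le\zeta/4$.

**Step 3: Static bounds.** The inequality $E\le\psi'$ says that $\psi/(\zeta-1)^2$ is nonincreasing for $\zeta>1$. This ratio eventually equals $1$, so $\psi\ge(\zeta-1)_+^2$. The integral formula gives $G(\zeta)\le\zeta^3/3$.

**Step 4: The dynamic bound.** By (3) and (5) with $b=2S$, it suffices to show that for $0\le u\le\mu+\nu$,

$$-\Psi_s+\Psi_z\max\Big\{\operatorname{sgn}(u-z),\frac{u-z}{2s}\Big\}\le\frac{c\mu^2+2z\nu}{s}.$$

By homogeneity take $s=1$, so that $-\Psi_s=E(z)$ and $\Psi_z=\psi'(z)$. We check the two entries of the maximum separately.

For the first entry, $u<z$ gives $E-\psi'\le0$. If $u\ge z$, we get at most $E+\psi'\le cz^2$. This is enough, because $z^2\le\mu^2+2z(z-\mu)\le\mu^2+2z\nu$ and $c<1$.

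For the second entry, use $\psi'\mu/2\le c\mu^2+\psi'^2/(16c)$ and (8):

$$E+\frac{\psi'}2(u-z)\le c\mu^2+\Big(E+\frac{\psi'^2}{16c}-\frac z2\psi'\Big)+\frac{\psi'}2\nu\le c\mu^2+z\nu.\qquad∎$$

**Lemma 6 (Writing a Block).** Use an $\ell_p$ clamp with $1<p<\infty$ and gain $\bar a$. Suppose all weights are nonnegative and those in a nonempty set $I$ are zero. Apply drive $U$ on $I$ and drive $0$ elsewhere, and let $2\Delta/\bar a\le h\le U/2$.

After finitely many ticks, the common weight on $I$ first reaches $h$, and it then lies in $[h,2h]$. Meanwhile any other weight that started in $[0,H]$ stays in $[0,H]$ and loses at most $2h(4H/U)^r$.

*Proof.* Let $j\in I$ and let $i$ be the other synapse. While $w_j<h$ we have $g_j\ge\bar aU/2\ge2\Delta$. So the constraint is active, and the step $v$ satisfies

$$\lambda v_j^{p-1}=g_j-v_j\ge\bar aU/4,\qquad\lambda|v_i|^{p-1}\le|g_i|\le\bar aH.$$

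Thus $|v_i|\le(4H/U)^rv_j$. A bound of this kind holds for every coordinate outside $I$, and $\|v\|_p=\Delta$. So $v_j$ is bounded away from zero and the process stops. The steps $v_j$ sum to at most $h+\Delta\le2h$, which bounds the loss. ∎

### 4.2. Theorem 1: Sharp Inflation

**Theorem 1 (Sharp Inflation).** Under A1–A3, every local clamp has the following properties.

(i) For all $d$ and all $\Delta>0$,
$$R\le W_0\Big(\sqrt{\kappa\ln d+2}+\tfrac16\Big).$$

(ii) Under (1), as $d\to\infty$,
$$R^2=\kappa B^2\ln d+O(\ln\ln d).$$
The upper estimate holds for all $\Delta>0$.

(iii) If $B=0$, then $R\le6W_0$.

The correlation coefficient $\alpha$ contributes to $W_0$, but it does not appear in the leading term of (ii).

*Proof.*

**Step 1: Parts (i) and (iii).** Fix $T$ and $0<s\le1$. Take the clock of Lemma 5 with $S(T)=s$, and let $t_0$ be the first time at which $S\le1$. Either $t_0=0$, so that $w(t_0)=0$, or $S(t_0)=1$. In both cases Lemmas 4 and 5 give $\sum_j\Psi(S,z_j)\le7c/9$ at $t_0$.

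Integrate (7) over $[t_0,T]$ with $\mu_j=|u_j|$ and $\nu_j=0$:

$$\sum_j(z_j(T)-s)_+^2\le c\big(\ln(1/s)+7/9\big).\tag{9}$$

Also,

$$\|w(T)\|\le\Big(\sum_j(z_j(T)-s)_+^2\Big)^{1/2}+s\sqrt d.\tag{10}$$

The choice $s=1/(6\sqrt d)$ proves (i), because $c(\ln6+7/9)<2$.

If $B=0$, then $\|u\|_1\le1$. Lemma 3 with $m=1$ gives $\|w\|^2\le\int_0^12h(16/h)\,dh=32$, which proves (iii).

**Step 2: The upper estimate in (ii).** Let $d$ be large. Put $L=\ln d$, $H=1/L$ and $s=(dL)^{-1/2}$. We repeat Step 1 for the capped potential $\min\{\Psi,H^2\}$, now using the decomposition (2).

Where the cap is inactive, $z_j<S+H$. Hence (7) gives

$$\frac{d}{dt}\sum_j\min\{\Psi(S,z_j),H^2\}\le\frac{|\dot S|}{S}\big(cB^2+2H+2S\big).$$

Integrating from $t_0$,

$$\sum_j\min\{(z_j(T)-s)_+^2,H^2\}\le(cB^2+2H)\ln(1/s)+3=\kappa B^2L+O(\ln L).$$

A coordinate truncated in this sum has $z_j>H$, so $z_j^2\le4(z_j-H/2)^2$. By (9) with $H/2$ in place of $s$, these coordinates contribute $O(\ln L)$ in total. Therefore $\sum_j(z_j(T)-s)_+^2\le\kappa B^2L+O(\ln L)$. Since $s\sqrt d=L^{-1/2}$, squaring (10) adds only $O(1)$.

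**Step 3: A cascade of inputs.** For the lower estimate assume $B>0$. Put

$$\rho=\frac1{1+\zeta_*},\qquad\vartheta=\frac{L\Delta}{\bar a},\qquad b_j=\sqrt{K/j}\quad(L\le j\le d/L^4),$$

where $K$ is chosen below. The other synapses are never activated.

Run $T=\lceil\sqrt K/\Delta\rceil$ ticks, and label tick $n$ by $s=(T-n)\Delta$. Call synapse $j$ *active* when $\rho b_j\le s\le b_j$. Set $\xi_j=(b_j-s+\vartheta)/B$ for active synapses and $\xi_j=0$ otherwise.

**Step 4: Admissibility.** The active indices form an interval of integers inside $[K\rho^2/s^2,K/s^2]$, where $(\sqrt{K/j}-s)^2$ is decreasing in $j$. Bound the first term by $K/L$ and the rest by an integral, and substitute $j=Kv^2/s^2$:

$$\sum_{j\text{ active}}(b_j-s)^2\le\frac KL+2KF,\qquad F=\int_\rho^1\frac{(1-v)^2}{v}\,dv.$$

The substitution $v=\rho(1+y)$ gives

$$F=\rho^2G(\zeta_*)=\rho^2(\zeta_*-1)^2/c=(1-2\rho)^2/c.$$

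By the triangle inequality,

$$B\|\xi\|\le\sqrt{K(2F+1/L)}+\vartheta\sqrt d/L^2.$$

The last term is $O(1/L)$ by (1). Choose $K$ so that the right side equals $B$. Then $\|\xi\|\le1$ at every tick, and $K=B^2/(2F)-O(1/L)$.

**Step 5: The final weights.** Synapse $j$ stays at zero until it becomes active, and it moves by at most $\Delta$ per tick. So $w_j\le b_j-s$ just before an active tick labeled $s$. At that tick $u_j-w_j\ge\vartheta$, and the synapse gains at least $\Delta\chi(L)\ge\Delta(1-1/L)$.

There are at least $(1-\rho)b_j/\Delta-1$ active ticks, followed by at most $\rho b_j/\Delta$ further ticks. Since $\Delta/b_j=O(L^{-2})$,

$$w_j(T)\ge\big(1-2\rho-O(1/L)\big)b_j.$$

Summing the squares,

$$\|w(T)\|^2\ge\big(1-O(1/L)\big)\frac{B^2(1-2\rho)^2}{2F}\big(L-5\ln L-O(1)\big)=\kappa B^2L-O(\ln L).\qquad∎$$

### 4.3. Theorem 2: Phase Diagram

One might expect a clamp close to the Euclidean one to inflate the weights by only a bounded factor. When $B>0$, this fails for every fixed $p\ne2$.

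**Theorem 2 (Phase Diagram).** Assume A1–A3 and (1), and fix $p$. As $d\to\infty$, the $\ell_p$ clamp has the following reachable radius.

| Clamp | $R$ when $B>0$ | $R$ when $B=0$ |
|---|---|---|
| $p=2$ | $W_0$ | $W_0$ |
| $3/2<p\le\infty$, $p\ne2$ | $\Theta(\sqrt{\ln d})$ | $\Theta(1)$ |
| $p=3/2$ | $\Theta(\sqrt{\ln d})$ | $\Theta(\sqrt{\ln d})$ |
| $1<p<3/2$ | $\Theta(d^{3/2-p})$ | $\Theta(d^{3/2-p})$ |
| $p=1$ | $(\frac12+o(1))W_0\sqrt d$ | $(\frac12+o(1))W_0\sqrt d$ |

All the upper bounds hold for every $\Delta>0$.

*Proof.*

**Step 1: $p=2$ and $p=\infty$.** Under any clamp, the constant activation $\xi=e_1$ makes $w$ converge to $e_1$. So $R\ge1$ always. For $p=2$, $w(n+1)$ is a convex combination of $w(n)$ and $u(n)$, so $R=1$. The case $p=\infty$ follows from Theorem 1.

**Step 2: Upper bounds for $1<p<\infty$.** Apply Lemma 3 with $m=\max\{2,r\}$, or with $m=\max\{1,r\}$ if $B=0$. The exponent $r$ exceeds $2$ exactly when $p<3/2$, and $1-2/r=3-2p$. This gives the stated upper bounds.

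**Step 3: Lower bound for $1<p\le3/2$.** Here $r\ge2$. Put $h_j=j^{-1/r}/32$ for $j\le n_0=\lfloor c_0d\rfloor$. By (1), a small enough constant $c_0>0$ ensures $h_j\ge2\Delta/\bar a$.

Use Lemma 6 to write the single synapses $j=n_0,n_0-1,\dots,1$ to the heights $h_j$. For synapse $j$ take $\xi=e_j$, so that $U=1$. After synapse $l$ has been written, its total loss is at most

$$\sum_{j<l}2h_j(8h_l)^r\le4^{1-r}h_l\le h_l/4.$$

Here we used $\sum_{j\le l}j^{-1/r}\le2l^{1-1/r}$. Thus $R^2$ is at least a constant times $\sum_{j\le n_0}j^{-2/r}$. This sum has order $\ln d$ for $r=2$ and order $d^{3-2p}$ for $r>2$.

**Step 4: Lower bound for $3/2<p<\infty$, $p\ne2$, $B>0$.** Since $r\ne1$, we can fix an integer $Q\ge2$ with $2\cdot4^r/(Q^{|r-1|}-1)\le1/2$.

For each $k\ge1$ with $Q^{2k}\le c_0d$, take a block of $Q^{2k}$ synapses and put $h_k=BQ^{-k}/2$. For small $c_0$, the blocks can be chosen disjoint and $h_k\ge2\Delta/\bar a$. The activation equal to $Q^{-k}$ on block $k$ has norm $1$ and gives drive at least $2h_k$.

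Write each block to its height $h_k$. Proceed in order of decreasing height if $r<1$, and of increasing height if $r>1$. By Lemma 6, writing a later block $k$ costs each synapse of block $l$ at most

$$2h_k(4h_l/h_k)^r=2\cdot4^r\,Q^{-|r-1||k-l|}\,h_l.$$

These losses sum to at most $h_l/2$. Every block therefore retains squared norm at least $B^2/16$, and there are $\Theta(\ln d)$ blocks.

**Step 5: $p=1$.** Raise the synapses one at a time, using $\xi=e_j$, until each reaches $h=1/2-\Delta/\bar a$. All weights stay at most $h+\Delta\le1/2$. While synapse $j$ is being raised, the threshold satisfies $\lambda\ge g_j-\Delta\ge\bar a/2$. So no other synapse moves, and $R\ge h\sqrt d=\sqrt d/2-O(1)$.

For the upper bound, put $\epsilon=d^{-1/4}$ and $V=\sum_j(z_j-\frac12-\epsilon)_+$. A positive term has derivative at most $-\varphi_t(1/2)$ if $|u_j|\le\epsilon$, and at most $\varphi_t(1/2)$ otherwise. At most $\epsilon^{-2}$ indices have $|u_j|>\epsilon$.

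Each term is at most $1/2$. So if $V>\epsilon^{-2}$, more than $2\epsilon^{-2}$ terms are positive, and $\dot V\le0$. Hence $V\le\epsilon^{-2}$ always, and

$$\|w\|\le(\tfrac12+\epsilon)\sqrt d+\sqrt V\le\tfrac12\sqrt d+2d^{1/4}.\qquad∎$$

### 4.4. Theorem 3: Slow Accumulation

The preceding theorems describe peaks. We now bound how soon and how often a peak can occur.

**Theorem 3 (Slow Accumulation).** Assume A1–A3. Use a local clamp with any $\Delta>0$ and a constant gain $a>0$. For every $d$, every input and every integer $T\ge1$:

(i) $\|w(T)\|^2\le W_0^2\big(2\kappa\ln(1+aT)+240\big)$.

(ii) For every $\Lambda>0$, the fraction of ticks $n<T$ with $\|w(n)\|\ge\Lambda W_0$ is at most $2e^{-\Lambda^2/C}$, where $C$ is an absolute constant.

The coefficient $2\kappa$ in (i) cannot be lowered. In (ii), $\Lambda^2$ cannot be replaced by a function of faster order of growth.

*Proof.* Put $\theta=\Delta/a$ and $f(x)=\Delta\chi(x/\theta)$. For $x\ge0$ we have $x\le J_\tau^{-1}(x)\le2x$. Hence $f\le\varphi_t\le\min\{2f,\Delta\}$ on $[0,\infty)$.

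**Part (i).** Take the clock of Lemma 5 with $S(T)=\theta$. Then $S(0)\le\theta+T\Delta=\theta(1+aT)$. Integrating (7) over $[0,T]$ with $\mu_j=|u_j|$ and $\nu_j=0$ gives

$$\sum_j(z_j(T)-\theta)_+^2\le c\ln(1+aT).$$

By (6) with $m=2$, we have $2\theta\sum_j(z_j-\theta)_+\le2\theta\int_\theta^\infty64h^{-2}\,dh=128$.

It remains to bound $P=\sum_j\min\{z_j,\theta\}^2$. For $z<\theta$ we have $az/3\le\varphi_t(z/2)\le az$. So (4) with $m=2$ gives $\frac d{dt}z_j^2\le a(32u_j^2-\frac23z_j^2)$ whenever $z_j<\theta$. By (6), the other coordinates contribute at most $64$ to $P$. Thus

$$\dot P\le a\big(32-\tfrac23(P-64)\big),$$

and $P\le112$. Now add the three bounds, using

$$z^2=(z-\theta)_+^2+2\theta(z-\theta)_++\min\{z,\theta\}^2.$$

**Part (ii).** Extend $u$ by zero outside $[0,T]$. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator on $\mathbb R$. Inequality (4) with $m=1$ gives

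$$\dot z_j\le f(z_j/2)\big(8|u_j|/z_j-1\big).$$

Suppose $z_j(t)=h>0$, and let $t_0$ be the last earlier time at which $z_j=h/2$. Multiplying by $z_j/f(z_j/2)$ and integrating,

$$0<\int_{h/2}^h\frac{y\,dy}{f(y/2)}\le\int_{t_0}^t\big(8|u_j(\tau)|-h/2\big)\,d\tau.$$

Therefore $z_j(t)\le16\,\mathcal Mu_j(t)$.

We use two classical inequalities, both with absolute constants. For a weight $\omega\ge0$, Fefferman and Stein [11] prove $\int(\mathcal Mv)^2\omega\le C_1\int v^2\,\mathcal M\omega$. For $k\ge1$ with conjugate exponent $k'$, the maximal theorem gives $\|\mathcal M\omega\|_{L^{k'}}\le C_2k\|\omega\|_{L^{k'}}$.

Summing over $j$, and using $\|u\|\le1$ and Hölder's inequality,

$$\int_0^T\|w\|^2\omega\le256C_1\int_0^T\mathcal M\omega\le C_3\,k\,T^{1/k}\|\omega\|_{L^{k'}}.$$

By duality, $T^{-1}\int_0^T\|w\|^{2k}\le(C_3k)^k$. Since $k^k\le e^kk!$, the average of $\exp(\|w\|^2/(2eC_3))$ over $[0,T]$ is at most $2$.

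A step has norm at most $(\|w(n)\|+1)/2$. So if $\|w(n)\|\ge\Lambda\ge2$, then $\|w(t)\|\ge\Lambda/4$ throughout $[n,n+1]$. Markov's inequality proves (ii) for $\Lambda\ge2$, and enlarging $C$ covers $\Lambda<2$.

**Sharpness.** Take $\alpha=0$ and $\Delta=\Delta_{\rm NP}/\sqrt d$ in the cascade of Theorem 1. Then $T=\Theta(\sqrt d)$ and $\|w(T)\|^2\ge(2\kappa-o(1))\ln T$, which matches (i). This level occurs on at least one of the first $T+1$ ticks, which matches the order of the exponent in (ii). ∎

## 5. Numerical Illustrations

### 5.1. Parameters and Three Controller Sizes

We use the values of [1]: $(\alpha,\beta,\gamma,\delta)=(0.5,0.1,0.1,-0.01)$, $\eta_1=10^{-3}$, $\sigma(M_{\max})=1.5$ and $\Delta_{\rm NP}=10^{-4}$. Thus $A=50$, $B=20$ and $\bar a=1.5\times10^{-5}$. The weight bound stated in [1] is $71$.

With $\Delta=\Delta_{\rm NP}/\sqrt d$, our results give the following values.

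| | $d=10^2$ | $d=10^4$ | $d=10^6$ |
|---|---|---|---|
| $\ell_2$ clamp, exact radius | 70 | 70 | 70 |
| Local clamp, upper bound of Theorem 1(i) | 147 | 175 | 198 |
| $\ell_1$ clamp, lower bound | 343 | 3,493 | 34,993 |
| Elementary upper bound $W_0\sqrt d$ | 700 | 7,000 | 70,000 |

### 5.2. Exceeding the Weight Bound While Obeying the Contract

Take hard clipping with $d=10^4$ and $\Delta=10^{-6}$. A synapse then moves by exactly $\Delta$ whenever it differs from its drive by at least $1/15$. This holds for all 26 synapses used below, at every tick.

First set $\xi_j=1/\sqrt{26}$ for $j\le26$. The drive exceeds $5.84$, and we raise these weights to $5.7$. Then repeat the following round of 48 ticks.

1. For each $j=2,\dots,26$, apply $\xi=\sqrt{0.96}\,e_1+0.2\,e_j$ once. The drives are $67.59\ldots$ and $6$.
2. Apply $\xi=0.2(e_2+\dots+e_{26})$ for 23 ticks.

In each round, synapse 1 gains $(25-23)\Delta$. Each of the other 25 changes by $(1-24+23)\Delta=0$. When $w_1$ reaches $67.5$,

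$$\|w\|=\sqrt{67.5^2+25\cdot5.7^2}>73.2.$$

Contract NP-C1 holds throughout. The schedule takes about $1.5\times10^9$ ticks, so it concerns the uniform-in-time guarantee and not the duration of a typical mission.

## 6. Discussion

### 6.1. Relation to Existing Results

The conclusion of [1, Lemma 1] is correct for the $\ell_2$ clamp, where it holds even with $W_0$ in place of $W_0+1$. It does not follow from the step contract alone. When $B>0$, no dimension-free bound holds for any other fixed $p$ or for any local clamp.

For local clamps, Theorem 1 closes the gap between the static estimate $\sqrt2\,W_0$ and the elementary bound $W_0\sqrt d$. Theorem 3 explains why a stationary analysis misses the effect: at constant gain, every time-averaged moment of $\|w\|$ is bounded independently of $d$.

### 6.2. Practical Significance

1. **A contract should specify its clamp.** Implementations that pass the same step check can have reachable radii of order $1$ or $\sqrt d$.
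2. **Rescaling is safe.** The map $g\mapsto g\min\{1,\Delta/\|g\|_\infty\}$ enforces a per-synapse limit. It preserves the convex combination, so $\|w\|\le W_0$. It needs one scalar shared across the controller.
3. **The upper bounds hold in closed loop.** In Theorems 1 and 2 they allow arbitrary modulation from Level 2. They also allow rule changes from Level 3, provided $\delta<0$, A2 and (2) remain valid with the same $A$ and $B$.

### 6.3. Limitations

1. **Free activations.** As in the boundedness lemma of [1], activations are constrained only in norm. A particular network may be unable to produce the extremal sequences.
2. **Clamp radius.** The lower bounds assume (1). A larger $\Delta$ may inflate less.
3. **Constants.** We do not determine the leading constants in the unbounded regimes with $1<p<\infty$, or the best $C$ in Theorem 3.

## 7. Conclusions

Clamping a Hebbian update can enlarge the weights that decay is meant to bound. Per-synapse clamps give a worst-case squared norm of $\kappa B^2\ln d+O(\ln\ln d)$. For rules with $B>0$, the Euclidean clamp is the only $\ell_p$ clamp with a dimension-free bound, and inflation becomes polynomial below $p=3/2$. Under local clamps at constant gain, the squared norm grows at most logarithmically in time and large excursions are rare.
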